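# A Short Proof of Weak Convergence to Common Zero Points of Two Finite Families of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimohammady, Ramazannejad, Bagheri and Shahkoohi gave an iteration for a common solution of equilibrium problems, a variational inequality, fixed point problems and maximal monotone inclusions. Their main theorem concerns a smooth, 2-uniformly convex Banach space with weakly sequentially continuous duality mapping. It asserts weak convergence when a common solution exists and the mappings and parameters satisfy certain control conditions. We give a short proof of the full theorem from the three-point identity. The proof needs neither uniform smoothness nor their assumption $\|Ax\|\le\|Ax-Av\|$.

**Keywords:** Maximal monotone operator, Equilibrium problem, Variational inequality, Three-point identity.

**2020 Mathematics subject classification:** 47H05, 47H09, 47J25.

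## 1. Introduction

Throughout, $E$ is a smooth real Banach space and $C\subset E$ is nonempty, closed and convex. We assume that $E$ is 2-uniformly convex with constant $1/c$ [6, 13], so that

$$\|x\|^2+\|y\|^2-2\Big\|\frac{x+y}{2}\Big\|^2\ge\frac{c^2}{2}\|x-y\|^2\qquad(x,y\in E).\tag{1.1}$$

Then $E$ is reflexive. The duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$ [20]. We write $\rightharpoonup$ for weak convergence, and call $J$ *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$

and note that $0\le\phi(x,y)\le(\|x\|+\|y\|)^2$.

For $S:C\to E$, let $F(S)$ be the fixed point set. Let $\widehat F(S)$ be the set of weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Sx_n\|\to0$. The mapping $S$ is

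- *quasi-$\phi$-nonexpansive* if $F(S)\ne\emptyset$ and $\phi(p,Sx)\le\phi(p,x)$ for $p\in F(S)$ and $x\in C$;
- *relatively nonexpansive* if, in addition, $\widehat F(S)=F(S)$.

An operator $A:C\to E^*$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Such an operator is monotone and Lipschitz.

The equilibrium problem for $\Theta:C\times C\to\mathbb R$ has the solution set
$$EP(\Theta)=\{p\in C:\Theta(p,y)\ge0\text{ for all }y\in C\}.$$
The usual conditions on $\Theta$ are that, for $x,y,z\in C$,

- (C1) $\Theta(x,x)=0$;
- (C2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (C3) $\limsup_{s\downarrow0}\Theta(x+s(z-x),y)\le\Theta(x,y)$;
- (C4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Suppose that $f_i$ satisfies (C1)–(C4), $A_i:C\to E^*$ is continuous and monotone, and $\varphi_i:C\to\mathbb R$ is convex and lower semicontinuous. Then

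$$\Theta_i(x,y)=f_i(x,y)+\langle y-x,A_ix\rangle+\big(\varphi_i(y)-\varphi_i(x)\big)\tag{1.2}$$

satisfies (C1)–(C4), because each of its three summands does. Its equilibrium problem is called a generalized mixed equilibrium problem. For $\Theta(x,y)=\langle y-x,Ax\rangle$ one obtains the variational inequality, and $EP(\Theta)$ is written $VI(C,A)$.

The iteration is built from three classical mappings. Let $x\in E$ and $t>0$.

- If $T\subset E\times E^*$ is maximal monotone, exactly one point $y=J_t^Tx$ satisfies $Jx-Jy\in tTy$ [19].
- If $\Theta$ satisfies (C1)–(C4), exactly one point $y=K_t^\Theta x$ of $C$ satisfies $t\Theta(y,v)+\langle v-y,Jy-Jx\rangle\ge0$ for all $v\in C$ [21].
- Exactly one point $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$ [1].

We use these existence results only to know that the iteration is defined.

In 1996 Reich [18] proved a weak convergence theorem for products of operators that are strongly nonexpansive with respect to a Bregman distance. In 2008 Iiduka and Takahashi [13] studied the step $x\mapsto\Pi_CJ^{-1}(Jx-\lambda Ax)$, assuming

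$$\|Ax\|\le\|Ax-Av\|\quad\text{for all }x\in C\text{ and all solutions }v.\tag{1.3}$$

Taking $x=v$ shows that this forces $Av=0$. In 2013 Cai and Bu [10] combined that step with an equilibrium problem and two sequences of relatively nonexpansive mappings.

In 2017 Alimohammady, Ramazannejad, Bagheri and Shahkoohi [2, Theorem 3.1] added two finite families of maximal monotone operators, a system of equilibrium problems and error terms. Their proof has ten steps and is preceded by sixteen quoted lemmas. It also uses norm nonexpansiveness of resolvents, which is not established there, and uniform continuity of $J$ on bounded sets. The latter amounts to uniform smoothness, which is not among their hypotheses.

We know of no other proof of that theorem. The closest general method is the theory of strongly relatively nonexpansive sequences of Aoyama, Kohsaka and Takahashi [4]. There, asymptotic properties are checked for each constituent mapping and then carried through compositions and convex combinations. The combinations are handled by uniform convexity of $E^*$, that is, again by uniform smoothness; see the proof of [3, Theorem 5.5].

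Our proof is shorter for two reasons. First, the three kinds of steps obey one inequality, (2.4), which gives both the descent and the identification of weak limits. Second, the convex combination is treated by an exact identity, (2.3), whose remainder controls distances in $E$ itself. A single estimate then makes all the residuals tend to zero together. No convexity inequality in $E^*$, Yosida approximation or maximality theorem for $A+N_C$ is needed.

The individual devices are known, and our contribution is the reduction of the theorem to them.

- Identity (2.2) is due to Chen and Teboulle [11], and (2.3) is the variance identity for Bregman distances; see [7].
- Inequalities with a free comparison point, like (2.4), are standard for mirror methods [16]. The bifunction that we attach to a monotone operator is studied in [12].
- The estimate for $A$ is the usual one in forward-backward splitting; see [9, Proposition 2.1]. Condition (1.3) is avoided for other schemes in [9, 15].
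- Lemma 2.3(b) combines Minty's argument, as in [8], with a passage to the limit from [14]; compare [5, Lemma 3.5].
- Uniqueness of the cluster point follows the Opial-type argument of [17, 18].

## 2. Preliminaries

**Lemma 2.1.** *For $v,x,y\in E$,*

$$\phi(x,y)\ge\frac{c^2}{2}\|x-y\|^2,\tag{2.1}$$

$$\phi(v,x)=\phi(v,y)+\phi(y,x)+2\langle y-v,Jx-Jy\rangle.\tag{2.2}$$

*If $\{a_i\}\subset E$ is a finite or bounded countable family and $Jw=\sum_is_iJa_i$, with $s_i\ge0$ and $\sum_is_i=1$, then*

$$\sum_is_i\phi(v,a_i)=\phi(v,w)+\sum_is_i\phi(w,a_i).\tag{2.3}$$

*Proof.* The left side of (1.1) equals $\phi(x,y)-2\phi(\frac{x+y}2,y)$, which gives (2.1). Expanding both sides gives (2.2). For (2.3), take $x=a_i$ and $y=w$ in (2.2) and average; the last term averages to zero. □

By a *step with parameter $t>0$* we mean a passage $x\mapsto y$ of one of the following three kinds. To each we attach a solution set $Z\subset C$ and a function $G$ on $C\times C$.

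| Kind | $y$ | $Z$ | $G(v,z)$ |
|---|---|---|---|
| I | $J_t^Tx$ | $T^{-1}0$ | $\sup_{v^*\in Tv}\langle z-v,v^*\rangle$ |
| II | $K_t^\Theta x$ | $EP(\Theta)$ | $\Theta(v,z)$ |
| III | $\Pi_CJ^{-1}(Jx-tAx)$ | $VI(C,A)$ | $\langle z-v,Av\rangle$ |

In I, $T$ is maximal monotone with domain in $C$, and $\sup\emptyset=-\infty$. In II, $\Theta$ satisfies (C1)–(C4). In III, $A$ is $\alpha$-inverse strongly monotone, $x\in C$ and $t\le c^2\alpha/2$.

In all cases $y\in C$. Moreover, $G(v,\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Put $\delta=c^2/4$.

**Lemma 2.2.** *Every step $x\mapsto y$ with parameter $t$ satisfies*

$$\delta\|x-y\|^2+2t\,G(v,y)\le\phi(v,x)-\phi(v,y)\qquad(v\in C).\tag{2.4}$$

*Proof.* By (2.1) and (2.2), it suffices to show that

$$\langle y-v,Jx-Jy\rangle\ge t\,G(v,y)-\frac{c^2}{8}\|x-y\|^2.$$

In case I, the left side is at least $tG(v,y)$, because $Jx-Jy\in tTy$ and $T$ is monotone. In case II, it is at least $-t\Theta(y,v)\ge t\Theta(v,y)$.

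In case III, $y$ minimizes $\|\cdot\|^2-2\langle\cdot,Jx-tAx\rangle$ over $C$. Differentiating in the direction $v-y$ shows that the left side is at least $t\langle y-v,Ax\rangle$. With $s=\|Ax-Av\|$,

$$\langle y-v,Ax\rangle-G(v,y)=\langle(x-v)+(y-x),Ax-Av\rangle\ge\alpha s^2-s\|x-y\|\ge-\frac{\|x-y\|^2}{4\alpha}.$$

Since $t/(4\alpha)\le c^2/8$, the claim follows. □

**Lemma 2.3.** *Fix a row of the table and its datum $T$, $\Theta$ or $A$.*

*(a) If $x\mapsto y$ is a step and $p\in Z$, then $\phi(p,y)+\delta\|x-y\|^2\le\phi(p,x)$.*

*(b) Let $J$ be weakly sequentially continuous, and let $a_k\mapsto b_k$ be steps whose parameters satisfy $\liminf_k t_k>0$. If $a_k\rightharpoonup q$ and $\|a_k-b_k\|\to0$, then $q\in Z$.*

*Proof.* (a) Take $v=p$ in (2.4) and note that $G(p,y)\ge0$.

(b) Both sequences are bounded and converge weakly to $q$, so $q\in C$. For $v\in C$,

$$2t_kG(v,b_k)\le\phi(v,a_k)-\phi(v,b_k)=\|a_k\|^2-\|b_k\|^2-2\langle v,Ja_k-Jb_k\rangle\to0.$$

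By weak lower semicontinuity, $G(v,q)\le0$ for all $v\in C$.

In case I this says that $\langle v-q,v^*\rangle\ge0$ for all $(v,v^*)\in T$. Hence $0\in Tq$ by maximality.

In cases II and III, $G$ satisfies (C1)–(C4) and $Z=EP(G)$. For $v\in C$ and $0<s<1$, put $v_s=q+s(v-q)$. Then

$$0=G(v_s,v_s)\le sG(v_s,v)+(1-s)G(v_s,q)\le sG(v_s,v).$$

Dividing by $s$ and using (C3) gives $G(q,v)\ge0$. □

## 3. Main Results

The next theorem contains [2, Theorem 3.1]; the hypotheses are compared in Remark 3.2.

**Theorem 3.1.** *Let $E$ be a smooth, 2-uniformly convex Banach space with constant $1/c$, whose duality mapping is weakly sequentially continuous. Let $C\subset E$ be nonempty, closed and convex. Let $\Theta_1,\dots,\Theta_m$ be as in (1.2), let $A:C\to E^*$ be $\alpha$-inverse strongly monotone, and let $T_1,\dots,T_l,S_1,\dots,S_{l'}$ be maximal monotone operators with domains in $C$.*

*Let $T'_n,S'_n:C\to E$ be quasi-$\phi$-nonexpansive mappings that converge uniformly on bounded subsets of $C$ to $T'$ and $S'$, respectively, where $\widehat F(T')\subset\bigcap_nF(T'_n)$ and $\widehat F(S')\subset\bigcap_nF(S'_n)$. Suppose that*

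$$F:=\bigcap_{n=1}^\infty\big(F(T'_n)\cap F(S'_n)\big)\cap\bigcap_{j=1}^lT_j^{-1}0\cap\bigcap_{k=1}^{l'}S_k^{-1}0\cap\bigcap_{i=1}^mEP(\Theta_i)\cap VI(C,A)\ne\emptyset.$$

*Let $u,u_1\in E$, let $\{e_n\}\subset E$ be bounded, and let $\alpha_n,\beta_n,\gamma_n,\eta_n,\mu_n\in[0,1]$. Assume that*

*i. $\alpha_n+\beta_n+\gamma_n+\eta_n=1$ and $\sum_n\mu_n(\alpha_n+\beta_n)<\infty$;*

*ii. $\liminf_n\mu_n\gamma_n(1-\mu_n)>0$ and $\liminf_n\mu_n\eta_n(1-\mu_n)>0$;*

*iii. $\{\rho_{j,n}\}_n$, $\{\rho'_{k,n}\}_n$, $\{r_{i,n}\}_n$ and $\{\lambda_n\}$ are positive sequences with positive lower limits, and $\lambda_n\le c^2\alpha/2$.*

*Define*

$$\begin{aligned}
x_n&=K^{\Theta_m}_{r_{m,n}}\cdots K^{\Theta_1}_{r_{1,n}}u_n,\\
z_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
y_n&=J^{S_{l'}}_{\rho'_{l',n}}\cdots J^{S_1}_{\rho'_{1,n}}z_n,\\
w_n&=J^{-1}\big[\mu_n(\alpha_nJu+\beta_nJe_n+\gamma_nJS'_ny_n+\eta_nJT'_nz_n)+(1-\mu_n)Jx_n\big],\\
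u_{n+1}&=J^{T_l}_{\rho_{l,n}}\cdots J^{T_1}_{\rho_{1,n}}w_n.
\end{aligned}\tag{3.1}$$

*Then $\{x_n\}$ converges weakly to a point $x^*\in F$.*

*Proof.* The passage from $x_n$ to $x_{n+1}$ contains two chains of steps,

$$x_n\mapsto z_n\mapsto\cdots\mapsto y_n\qquad\text{and}\qquad w_n\mapsto\cdots\mapsto u_{n+1}\mapsto\cdots\mapsto x_{n+1},$$

with $1+l'$ and $l+m$ steps, respectively. Let $P_n$ and $Q_n$ be the sums of $\|a-b\|^2$ over the steps $a\mapsto b$ of the first and of the second chain. Put

$$M_n=\|w_n-S'_ny_n\|^2+\|w_n-T'_nz_n\|^2+\|w_n-x_n\|^2.$$

**Step 1. Descent.** Fix $p\in F$. Lemma 2.3(a), applied along the chains, gives

$$\begin{aligned}
\phi(p,T'_nz_n)&\le\phi(p,z_n)\le\phi(p,x_n),\\
\phi(p,S'_ny_n)&\le\phi(p,y_n)\le\phi(p,x_n)-\delta P_n,\\
\phi(p,x_{n+1})&\le\phi(p,w_n)-\delta Q_n.
\end{aligned}$$

By (i) and the boundedness of $\{e_n\}$, the numbers $\varepsilon_n(p)=\mu_n\alpha_n\phi(p,u)+\mu_n\beta_n\phi(p,e_n)$ are summable. The weights $\mu_n\gamma_n$, $\mu_n\eta_n$ and $1-\mu_n$ have sum at most $1$. By (ii), there are $\tau\in(0,1)$ and $n_0$ such that all three are at least $\tau$ for $n\ge n_0$. For such $n$, (2.3), (2.1) and the first two lines above yield

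$$\phi(p,w_n)+\tau\delta M_n\le\phi(p,x_n)-\tau\delta P_n+\varepsilon_n(p).$$

Together with the third line, this gives

$$\phi(p,x_{n+1})+\tau\delta\,(P_n+M_n+Q_n)\le\phi(p,x_n)+\varepsilon_n(p).\tag{3.2}$$

Thus the nonnegative sequence $\phi(p,x_n)+\sum_{k\ge n}\varepsilon_k(p)$ is nonincreasing for $n\ge n_0$, and $L(p):=\lim_n\phi(p,x_n)$ exists. By (2.1), $\{x_n\}$ is bounded. By (3.2), $P_n+M_n+Q_n\to0$. Hence every point of the two chains, as well as $T'_nz_n$ and $S'_ny_n$, is at distance $o(1)$ from $x_n$.

**Step 2. Weak cluster points lie in $F$.** Let $x_{n_k}\rightharpoonup q$. By Step 1, Lemma 2.3(b) applies along $\{n_k\}$ at each position of each chain. So $q$ belongs to $VI(C,A)$, to every $EP(\Theta_i)$, and to the zero set of every operator in the two families.

Also, $\{z_n\}$ is bounded and $\|z_n-T'_nz_n\|\to0$. Uniform convergence gives $\|z_n-T'z_n\|\to0$, so $q\in\widehat F(T')$. The same argument with $y_n$ gives $q\in\widehat F(S')$. Therefore $q\in F$.

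**Step 3. There is only one weak cluster point.** Let $x_{n_k}\rightharpoonup q$ and $p\in F$. Passing to the limit along $\{n_k\}$ in

$$\phi(p,x_n)-\phi(q,x_n)=\|p\|^2-\|q\|^2-2\langle p-q,Jx_n\rangle,$$

we obtain

$$L(p)-L(q)=\phi(p,q).\tag{3.3}$$

If $p$ is also a weak cluster point, interchanging $p$ and $q$ gives $\phi(p,q)+\phi(q,p)=0$, so $p=q$ by (2.1). Since $\{x_n\}$ is bounded and $E$ is reflexive, $\{x_n\}$ converges weakly to a point of $F$. □

**Remark 3.2.** The scheme (3.1) is that of [2, Theorem 3.1], with the intermediate points $y_n$ and $w_n$ given names. Conditions (i)–(x) there imply our conditions on the parameters and on $\{e_n\}$. We have not used (1.3).

In [2] the mappings $T'_n$ are relatively nonexpansive, with a pointwise limit $T'$ such that $\widehat F(T')=\bigcap_nF(T'_n)$. It is also assumed that for each bounded $B\subset C$,

$$\lim_{k,n\to\infty}\ \sup_{z\in B}h_B(\|T'_kz-T'_nz\|)=0$$

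for some continuous, convex, increasing $h_B$ with $h_B(0)=0$. Here increasing is meant strictly, as in Step 7 of [2]; allowing $h_B=0$ would make the assumption void.

Given $\epsilon>0$, the supremum is eventually below $h_B(\epsilon)$, and then $\|T'_kz-T'_nz\|<\epsilon$ on $B$. So $T'_n\to T'$ uniformly on $B$. The same holds for $S'_n$, and all our hypotheses follow.

**Remark 3.3.** In [2] the constant $c$ enters only through the inequality $\|x-y\|\le\frac2{c^2}\|Jx-Jy\|$. Our proof uses $c$ only through (2.1), which holds for any $c$ satisfying that inequality. Indeed, integrating the derivative $2J^{-1}$ of the squared norm of $E^*$ gives, for $h\in E^*$,

$$2\langle x,Jy+h\rangle-\|x\|^2\le\|Jy+h\|^2\le\|y\|^2+2\langle y,h\rangle+\frac2{c^2}\|h\|^2,$$

and the choice $h=\frac{c^2}2J(x-y)$ yields (2.1).

The second theorem of that paper, [2, Theorem 3.4], also follows. We make explicit the positivity of the weights, which is tacit there.

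**Corollary 3.4.** *Keep the hypotheses of Theorem 3.1, except those involving the limit mappings $T'$ and $S'$. Instead put*

$$T'=J^{-1}\sum_{j\ge0}\xi_jJT'_j,\qquad S'=J^{-1}\sum_{j\ge0}\zeta_jJS'_j,$$

*where $T'_0=S'_0=I$, $\xi_j,\zeta_j>0$ and $\sum_j\xi_j=\sum_j\zeta_j=1$. Suppose that $I-T'$ and $I-S'$ are demiclosed at $0$, that is, $\widehat F(T')\subset F(T')$ and $\widehat F(S')\subset F(S')$. Then the sequence $\{x_n\}$ given by (3.1), with $T',S'$ in place of $T'_n,S'_n$, converges weakly to a point of $F$.*

*Proof.* Let $p\in\bigcap_jF(T'_j)$ and $x\in C$. By (2.1), the family $\{T'_jx\}$ is bounded. So $T'x$ is defined, and (2.3) gives

$$\phi(p,T'x)+\sum_j\xi_j\phi(T'x,T'_jx)\le\phi(p,x).$$

If $T'x=x$, this forces $T'_jx=x$ for every $j$; the converse is clear. Thus $F(T')=\bigcap_jF(T'_j)$ and $T'$ is quasi-$\phi$-nonexpansive, as in [22]. The same is true of $S'$. Now apply Theorem 3.1 to the constant sequences $T'$ and $S'$. □

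Finally we identify the limit. This is done in [2, Remarks 3.3 and 3.5] when $\alpha_n=\beta_n=0$.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.1 or Corollary 3.4, $F$ is closed and convex, and $\Pi_Fx_n$ converges in norm to the weak limit $x^*$ of $\{x_n\}$.*

*Proof.* By monotonicity and the proof of Lemma 2.3(b), each set $Z$ equals $\{q\in C:G(v,q)\le0\text{ for all }v\in C\}$. For a quasi-$\phi$-nonexpansive $S$,

$$F(S)=\{p\in C:\phi(p,Sx)-\phi(p,x)\le0\text{ for all }x\in C\},$$

as one sees by taking $x=p$. These last constraints are continuous and affine in $p$. Hence $F$ is closed and convex.

Put $p_n=\Pi_Fx_n$. Since $\phi(p_n,x_n)\le\phi(x^*,x_n)$, the sequence $\{p_n\}$ is bounded, and so $\sum_{k\ge n}\varepsilon_k(p_n)\to0$. By (3.3) and (3.2), for $n\ge n_0$,

$$\phi(p_n,x^*)=L(p_n)-L(x^*)\le\phi(x^*,x_n)+\sum_{k\ge n}\varepsilon_k(p_n)-L(x^*)\to0.$$

By (2.1), $p_n\to x^*$. □
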